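\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Fast and slow decisions follow from one comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order in which the members of a group decide carries information about their biases. For independent drift-diffusion agents with finitely many initial beliefs, one of them the most extreme, Linn, Lawley, Karamched, Kilpatrick, and Josi\'c found the large group asymptotics of the probability that a less biased agent decides first. They also showed that, in the limit, the last deciders choose like unbiased agents. We give a shorter proof of both results, and of the general first passage asymptotics behind them, at every fixed rank from either end. It consists of comparing one agent with the rest of the group and applying dominated convergence once. It also corrects the constant stated in their preprint for early deciders other than the first.
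\end{abstract}

A decision between two options is commonly modeled as the exit of a noisy belief from an interval~\cite{Ratcliff,Bogacz}. When many individuals face the same choice, their exit times rank them, and one can ask what a rank reveals about the individual who holds it. Linn et al.~\cite{LLKKJ} answered this question for large groups of independent agents. The earliest ranks go to agents who start nearest a threshold, and the exceptions have a probability that decays like an explicit power of the group size, with a logarithmic correction. At the latest ranks the starting point no longer affects the choice.

Their proof for early ranks builds on the work of Linn and Lawley on extreme hitting probabilities~\cite{LL}. It encloses two distribution functions between explicit envelopes and integrates by parts. The resulting terms are evaluated with a separately proved asymptotic formula for a five-parameter integral~\cite[Proposition~2]{LL}. The procedure is repeated for upper and lower bounds on a logarithmic scale, and late ranks require another lemma. These are the only earlier proofs of the early-rank asymptotics that we know.

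Here we start from the fact that an agent is among the first $j$ to decide exactly when it beats the $j$th fastest of the others. If time is measured in quantiles, the law of that competitor's decision time does not depend on the model. One elementary limit for this law then gives the sharp asymptotics, the logarithmic upper bound, and the behavior of late deciders. No envelopes or auxiliary integrals are needed, and no result of~\cite{LLKKJ,LL} is used. We state the results below and prove them in the Supplemental Material (SM). Numbered statements of~\cite{LLKKJ} refer to its arXiv version of January 2024.

\paragraph{The model.}
The beliefs of $N$ agents are independent copies of the process
\begin{equation}\label{model}
\dd X=\mu\,\dd t+\sqrt{2D}\,\dd W,
\end{equation}
where $\mu\in\R$, $D>0$, and the standard Brownian motion $W$ is independent of the initial belief $X(0)\in(-\theta,\theta)$. An agent decides at the first time $\tau$ at which $|X|=\theta$, and its choice is the threshold $X(\tau)$. We write $n(j)$ for the index of the $j$th agent to decide and $T_j$ for its decision time. Throughout, $j\ge1$ is fixed as $N\to\infty$, and $f\sim g$ means $f/g\to1$.

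\paragraph{The strongest bias takes the earliest ranks.}
Let $X(0)$ take finitely many values $x_i$, with probabilities $q_i>0$. Put $L_i=\theta-|x_i|$, and suppose that $L_0<L_i$ for all $i\ne0$. The main result is that, for $i\neq0$,
\begin{equation}\label{fast}
\P(X_{n(j)}(0)=x_i)\sim\eta_i(j)\,(\ln N)^{(\beta_i-1)/2}N^{1-\beta_i},
\end{equation}
where $\beta_i=(L_i/L_0)^2>1$ and
\begin{equation}\label{prefactor}
\eta_i(j)=\frac{q_iw_i}{(q_0w_0)^{\beta_i}}\sqrt{\beta_i\pi^{\beta_i-1}}\;\frac{\Gamma(\beta_i+j-1)}{(j-1)!},
\qquad
w_i=\begin{cases}
e^{\sgn(x_i)\mu L_i/(2D)},&x_i\ne0,\\[2pt]
2\cosh\frac{\mu\theta}{2D},&x_i=0.
\end{cases}
\end{equation}
In particular, the $j$th decider starts at $x_0$ with probability tending to one. If $x_0\ne0$, it also chooses the threshold nearest $x_0$ with probability tending to one. For $j=1$, Eq.~\eqref{fast} is Eq.~(3) of~\cite{LLKKJ}, with the case $x_i=0$ as in their supplement. For $j\ge2$ the rate agrees with theirs, but the constant in their Theorem~3 needs a correction (see Section~\ref{s:asym}).

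The proof has three steps. Let $F(t)=\P(\tau\le t)$ and $F_i(t)=\P(\tau\le t,\,X(0)=x_i)$. First, if $T$ is the $j$th decision time among $N-1$ agents, comparing the remaining agent with them gives
\begin{equation}\label{compare}
\sum_{k=1}^j\P(X_{n(k)}(0)=x_i)=N\,\E F_i(T).
\end{equation}
Second, eliminating $t$ between the short-time forms of $F$ and $F_i$ gives $F_i\sim KF^{\beta_i}|\ln F|^{(\beta_i-1)/2}$ for an explicit $K$. Third, $F(T)$ is a uniform order statistic, so $NF(T)$ has a gamma limit, whose moment of order $\beta_i$ is $\Gamma(j+\beta_i)/\Gamma(j)$. Dominated convergence evaluates the right side of Eq.~\eqref{compare}, and subtracting consecutive values of $j$ gives Eq.~\eqref{fast}.

\paragraph{Mixed populations and general initial beliefs.}
Suppose instead that each agent independently draws one of finitely many types, which fixes its initial belief, drift, diffusivity $D$, and thresholds. Let $S=L^2/(4D)$, where $L>0$ is its initial distance to a threshold, and let $s_0<s_1<\cdots$ be the values that $S$ takes with positive probability. Then
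\begin{equation}\label{hetero}
\P(S_{n(j)}=s_i)=N^{1-s_i/s_0+o(1)}.
\end{equation}
Summing over $i\ge1$ gives Eq.~(5) of~\cite{LLKKJ}. For the process in Eq.~\eqref{model} we may also take any initial law with compact support in $(-\theta,\theta)$. Then $|X_{n(j)}(0)|$ converges in probability to the largest value of $|x|$ on that support.

\paragraph{The latest choices carry no trace of bias.}
Replacing $\tau$ by $1/\tau$ reverses the ranks, so late deciders need no new argument. Let $p_\theta(x)$ be the probability that an agent starting at $x$ chooses $+\theta$. For the process in Eq.~\eqref{model} and any initial law on $(-\theta,\theta)$,
\begin{equation}\label{slow}
\P\big(X_{n(N+1-j)}(T_{N+1-j})=\theta\big)\to\int_{-\theta}^{\theta}p_\theta(x)\psi(x)\,\dd x=p_\theta(0)=\frac1{1+e^{-\mu\theta/D}}.
\end{equation}
Here $\psi$ is the quasi-stationary density, that is, the limiting density of $X(t)$ given $\tau>t$. This is Eq.~(6) of~\cite{LLKKJ} together with its evaluation. The integral need not be computed, because $(p_\theta-p_\theta(0))\psi$ is an odd function.

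\paragraph{More than two alternatives.}
The comparison uses no geometry, so it applies to beliefs that evolve in an open set $\Omega\subset\R^d$, provided that decision times have a continuous distribution function. Eq.~\eqref{hetero} holds with $L$ the initial distance to $\Omega^c$ if the drift is bounded on $\Omega$ and $\Omega^c$ is the closure of its nonempty interior. The first limit in Eq.~\eqref{slow} holds for each alternative whenever all agents eventually decide and the law of the undecided beliefs converges setwise to a density $\psi$. As in the supplement of~\cite{LLKKJ}, the early-rank result for general domains concerns the power of $N$. The logarithmic factor and the constant follow whenever the short-time expansions in Theorem~\ref{t:sharp} are available.

\paragraph{Discussion.}
The phenomena and rates above are due to~\cite{LLKKJ,LL}, and our tools are classical. An attribute of the $j$th ranked member of a sample is called a concomitant, and its integral representation is standard~\cite{Yang}. Slowly varying functions were applied to concomitants of extremes by Ledford and Tawn~\cite{LT}. Singling out one competitor is also a usual first step in the winner problem; see~\cite{ZMM} for Gaussian groups of unequal sizes. Our Lemma~\ref{l:limit} is an Abelian theorem of Karamata's kind, proved in the customary way, with Peetre's elementary inequality in place of Potter's bounds~\cite{BGT}.

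The simplification comes from the order in which these tools are used. Eq.~\eqref{compare} amounts to an integration by parts, but it is performed exactly, before any estimate. Summing over ranks leaves a single positive term. Passing to quantiles then removes the exponentials $e^{-C/t}$ from the integral, which leaves only a gamma integral to evaluate.

\newpage
\begin{center}\Large Supplemental Material\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\noindent The proof of Eq.~\eqref{fast} consists of Proposition~\ref{p:compare}, Lemma~\ref{l:limit}, Theorem~\ref{t:sharp}, and the one-agent calculation in Section~\ref{s:main}. The numbered statements are proved in Section~\ref{s:proofs}.

\section{Preliminaries}

Let $F:(0,\infty)\to[0,1]$ and $F_+:(0,\infty)\to[0,\infty)$ be bounded, nondecreasing, and right-continuous, with limit zero at $0$. Define the Lebesgue--Stieltjes integrals
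\begin{align}
P_j&=N\binom{N-1}{j-1}\int_0^\infty F(t)^{j-1}(1-F(t))^{N-j}\,\dd F_+(t),&&1\le j\le N,\label{Pj}\\
G(u)&=\int_0^\infty\mathbf 1\{F(t)<u\}\,\dd F_+(t),&&0<u<1.\label{G}
\end{align}
Since $N\binom{N-1}{j-1}=j\binom Nj$, the $P_j$ are the integrals studied in~\cite{LLKKJ}.

In the applications the agents are independent and identically distributed, $F(t)=\P(\tau\le t)$ is continuous, and $F_+(t)=\P(\tau\le t,\,E)$ for an event $E$ concerning one agent. Then $P_j$ is the probability that a $j$th decision is made and that $E$ holds for the agent who makes it. Indeed, there are $N$ candidates for this agent, and ties have probability zero. A candidate who decides at time $t$ is preceded by a binomial number of others, with parameters $N-1$ and $F(t)$.

Let $U_j$ be the $j$th smallest of $N-1$ independent uniform variables on $(0,1)$. The general form of Eq.~\eqref{compare} is the following.

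\begin{proposition}\label{p:compare}
For $1\le j<N$ we have $P_1+\dots+P_j=N\,\E G(U_j)$.
\end{proposition}

To compute $G$, let $t_u=\inf\{t:F(t)\ge u\}$. If $F(t)>0$ for all $t>0$, then $t_u$ is positive and finite for small $u$, it tends to $0$ with $u$, and
\begin{equation}\label{quantile}
F(t_u-)\le u\le F(t_u),\qquad G(u)=F_+(t_u-).
\end{equation}
For continuous functions this reads $F(t_u)=u$ and $G(u)=F_+(t_u)$.

\section{Asymptotics at a fixed rank}\label{s:asym}

\begin{lemma}\label{l:limit}
Let $G:(0,1)\to[0,\infty)$ be bounded and measurable. Suppose that $G(u)/(u^\beta|\ln u|^r)\to K$ as $u\to0^+$, where $\beta>0$, $r\in\R$, and $0\le K<\infty$. Then for fixed $j\ge1$,
\[
\frac{\E G(U_j)}{N^{-\beta}(\ln N)^r}\to K\,\frac{\Gamma(j+\beta)}{\Gamma(j)}\quad\text{as }N\to\infty.
\]
\end{lemma}

The next three theorems correspond to Theorems~3, 4, and~5 of~\cite{LLKKJ}.

\begin{theorem}\label{t:sharp}
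Suppose that
\begin{equation}\label{short}
F(t)\sim At^pe^{-C_0/t},\qquad F_+(t)\sim Bt^qe^{-C_+/t}\quad\text{as }t\to0^+,
\end{equation}
where $A,B,C_0,C_+>0$ and $p,q\in\R$. Put $\beta=C_+/C_0$ and $K=BA^{-\beta}C_0^{\,q-p\beta}$. Then for fixed $j\ge1$,
\[
P_j\sim K\,\frac{\beta\,\Gamma(\beta+j-1)}{(j-1)!}\,(\ln N)^{p\beta-q}N^{1-\beta}\quad\text{as }N\to\infty.
\]
\end{theorem}

The constant printed in~\cite[Theorem~3]{LLKKJ} is $K\Gamma(j)\Gamma(\beta+j)$, which equals ours only for $j=1$. An exact example decides between them. For $F(t)=e^{-1/t}$ and $F_+=F^2/2$, Eq.~\eqref{Pj} is a beta integral and gives $P_j=j/(N+1)$. Here $\beta=2$ and $K=1/2$, so our constant is $j$, whereas the printed one equals $3$ at $j=2$.

\begin{theorem}\label{t:log}
Suppose that $t\ln F(t)\to-C_0$ and $\limsup t\ln F_+(t)\le-C_+$ as $t\to0^+$, where $C_0,C_+>0$. Put $\beta=C_+/C_0$. Then $P_j=o(N^{1-\beta+\varepsilon})$ for fixed $j\ge1$ and every $\varepsilon>0$. If moreover $t\ln F_+(t)\to-C_+$, then $P_j=N^{1-\beta+o(1)}$.
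\end{theorem}

\begin{theorem}\label{t:slow}
Suppose that $F$ and $F_+$ are continuous, that $F(t)<1=F(\infty)$ for all finite $t$, and that
\[
\frac{F_+(\infty)-F_+(t)}{1-F(t)}\to a\in[0,\infty)\quad\text{as }t\to\infty.
\]
Then $P_{N+1-j}\to a$ as $N\to\infty$, for fixed $j\ge1$.
\end{theorem}

For agents, the last hypothesis says that $\P(E\mid\tau>t)\to a$. The assumptions $1-F(t)\sim ce^{-\lambda t}$ and $F_+'(t)\sim\lambda c_ie^{-\lambda t}$ of~\cite[Theorem~5]{LLKKJ} imply it with $a=c_i/c$.

\section{Proof of Eq.~\eqref{fast} in the main text}\label{s:main}

Start the process in Eq.~\eqref{model} at $x\in(-\theta,\theta)$ and let it continue after $\tau$. Fix $\sigma\in\{-1,1\}$, and put $\ell=\theta-\sigma x$ and $C=\ell^2/(4D)$. The first hitting time of $\sigma\theta$ has the classical, possibly defective, density~\cite[Ch.~5]{CM}
\[
\frac{\ell}{\sqrt{4\pi Dt^3}}\exp\Big(-\frac{(\ell-\sigma\mu t)^2}{4Dt}\Big)
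\sim e^{\sigma\mu\ell/(2D)}\sqrt{C/\pi}\;t^{-3/2}e^{-C/t}\quad\text{as }t\to0^+.
\]
In particular $\tau$, the smaller of two such times, has no atoms. We claim that
\begin{equation}\label{one}
\P_x(\tau\le t,\,X(\tau)=\sigma\theta)\sim e^{\sigma\mu\ell/(2D)}\sqrt{\frac{t}{\pi C}}\;e^{-C/t}\quad\text{as }t\to0^+.
\end{equation}
By l'H\^opital's rule, the right side is asymptotic to the probability of hitting $\sigma\theta$ by time $t$. A path that does so after first hitting $-\sigma\theta$ must cross a distance $2\theta>\ell$ within time $t$. By the strong Markov property and the same estimate with $2\theta$ in place of $\ell$, such paths have exponentially smaller probability. This proves Eq.~\eqref{one}.

Now add the two signs. The nearer threshold dominates unless $x=0$, in which case both contribute. With $C_i=L_i^2/(4D)$ and $w_i$ as in Eq.~\eqref{prefactor}, we get
\[
F_i(t)\sim q_iw_i\sqrt{\frac t{\pi C_i}}\;e^{-C_i/t},\qquad F(t)=\sum_iF_i(t)\sim F_0(t).
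\]
Theorem~\ref{t:sharp} therefore applies with $F_+=F_i$, $p=q=1/2$, $\beta=\beta_i$, and
\[
K=\frac{q_iw_i}{\sqrt{\pi\beta_iC_0}}\Big(\frac{\sqrt{\pi C_0}}{q_0w_0}\Big)^{\beta_i}C_0^{(1-\beta_i)/2}
=\frac{q_iw_i}{(q_0w_0)^{\beta_i}}\sqrt{\frac{\pi^{\beta_i-1}}{\beta_i}}.
\]
Its conclusion is Eqs.~\eqref{fast}--\eqref{prefactor}.

\section{Early choices follow the strongest bias}

Let $x_0\ne0$, $\sigma=-\sgn(x_0)$, and $E=\{X(\tau)=\sigma\theta\}$. Let $x_k$ be the initial belief nearest $\sigma\theta$, and let $\ell$ be its distance from $\sigma\theta$. Then $\ell>L_0$, since $\ell\ge L_k$ if $k\ne0$ and $\ell=\theta+|x_0|$ if $k=0$. By Eq.~\eqref{one}, agents starting at $x_k$ dominate $F_+$ at short times. The calculation above shows that the $j$th decider chooses $\sigma\theta$ with the asymptotic probability in Eqs.~\eqref{fast}--\eqref{prefactor}, with $(q_i,w_i,L_i)$ replaced by $(q_k,e^{\sigma\mu\ell/(2D)},\ell)$. This probability tends to zero.

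\section{Mixed populations, general initial beliefs, and general domains}

Theorem~\ref{t:log} requires only a short-time estimate of Varadhan's type~\cite{Varadhan}. Lawley~\cite{Lawley} gives such estimates in many settings. The following case has a short direct proof, which we include.

\begin{lemma}\label{l:domain}
Let $\Omega\subset\R^d$ be open, with $\Omega^c$ equal to the closure of its nonempty interior. Let $\dd X=\mu(X)\,\dd t+\sqrt{2D}\,\dd W$ until the exit time $\tau$ from $\Omega$, where $\mu$ is bounded on $\Omega$ and $X(0)$ is independent of $W$. If the support of the law of $X(0)$ is at distance $L>0$ from $\Omega^c$, then $t\ln\P(\tau\le t)\to-L^2/(4D)$ as $t\to0^+$.
\end{lemma}

Consider a population with finitely many such types and with $F$ continuous. Applying the lemma to each type and summing gives
\[
t\ln F(t)\to-s_0,\qquad t\ln\P(\tau\le t,\,S=s_i)\to-s_i.
\]
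Theorem~\ref{t:log} then yields Eq.~\eqref{hetero}, in any dimension.

Next take the process in Eq.~\eqref{model}, and let $m<\theta$ be the maximum of $|x|$ on the support of the initial law. Fix $\delta>0$ and let $E=\{|X(0)|\le m-\delta\}$, which we may assume has positive probability. Apply the lemma to the initial law and to that law conditioned on $E$. Theorem~\ref{t:log} gives $P_j=o(N^{1-\beta+\varepsilon})$ with $\beta=(1+\delta/(\theta-m))^2>1$. Hence $|X_{n(j)}(0)|\to m$ in probability.

\section{The last deciders}

Let $E$ be the event that an agent chooses a given alternative, and put $p_E(x)=\P_x(E)$. Suppose that $\tau$ is finite, unbounded, and without atoms, and that the law of $X(t)$ given $\tau>t$ converges setwise to a density $\psi$. By the Markov property,
\begin{equation}\label{markov}
\P(E\mid\tau>t)=\E[p_E(X(t))\mid\tau>t]\to\int p_E(x)\psi(x)\,\dd x.
\end{equation}
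By Theorem~\ref{t:slow}, $P_{N+1-j}$ has the same limit.

The convergence to $\psi$ is a standard fact about one agent, which we obtain from eigenfunctions as in~\cite{LLKKJ}. In their setting the killed generator has an orthonormal eigenbasis $(u_k)$ in $L^2(\rho)$, for a probability density $\rho$, with $u_1>0$ and decay rates $0<\lambda_1<\lambda_2\le\cdots$. Suppose the undecided beliefs at some time $t_0$ have density $v\rho$, with $0\ne v\in L^2(\rho)$. Then for bounded measurable $g$,
\[
e^{\lambda_1t}\,\E[g(X(t_0+t));\,\tau>t_0+t]=\sum_ke^{-(\lambda_k-\lambda_1)t}(v,u_k)_\rho(u_k,g)_\rho\to(v,u_1)_\rho(u_1,g)_\rho.
\]
Dividing by the case $g=1$ gives the required convergence, with $\psi\propto u_1\rho$.

\paragraph{Two alternatives with constant drift.}
The process in Eq.~\eqref{model}, killed at $\pm\theta$, has transition density~\cite[Ch.~5]{CM}
\[
\frac{e^{\mu(y-x)/(2D)}}{\theta}\sum_{k\ge1}e^{-\lambda_kt}\sin\frac{k\pi(x+\theta)}{2\theta}\,\sin\frac{k\pi(y+\theta)}{2\theta},
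\qquad\lambda_k=\frac{\mu^2}{4D}+\frac{Dk^2\pi^2}{4\theta^2}.
\]
After multiplication by $e^{\lambda_1t}$, the terms with $k\ge2$ have a sum that tends to zero uniformly in $x$ and $y$. The first term is positive. So for every initial law, Eq.~\eqref{markov} holds with
\[
\psi(y)\propto e^{\mu y/(2D)}\cos\frac{\pi y}{2\theta}.
\]
For $\mu\ne0$, optional stopping of the martingale $e^{-\mu X/D}$ gives
\[
p_\theta(y)=\frac{e^{\mu\theta/D}-e^{-\mu y/D}}{e^{\mu\theta/D}-e^{-\mu\theta/D}},
\qquad\text{so}\qquad
\big(p_\theta(y)-p_\theta(0)\big)\psi(y)\propto\sinh\frac{\mu y}{2D}\,\cos\frac{\pi y}{2\theta}.
\]
For $\mu=0$ we have $p_\theta(y)=(y+\theta)/(2\theta)$, and the same product is proportional to $y\cos(\pi y/(2\theta))$. In both cases it is odd and integrates to zero. This proves Eq.~\eqref{slow}.

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Proposition~\ref{p:compare}]
We have $U_j>v$ exactly when fewer than $j$ of the $N-1$ uniform variables are at most $v$. Thus
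\[
\sum_{k=1}^j\binom{N-1}{k-1}v^{k-1}(1-v)^{N-k}=\E\,\mathbf 1\{v<U_j\},\qquad0\le v\le1.
\]
Put $v=F(t)$, integrate against $N\,\dd F_+(t)$, and apply Tonelli's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:limit}]
The density of $NU_j$ at $z\in(0,N)$ is
\[
\frac{(N-1)\cdots(N-j)}{N^j}\,\frac{z^{j-1}}{\Gamma(j)}\Big(1-\frac zN\Big)^{N-1-j}.
\]
It tends to $z^{j-1}e^{-z}/\Gamma(j)$, and it is at most $z^{j-1}e^{-z/2}$ once $N\ge2j+2$.

Put $h(u)=u^\beta(1+|\ln u|)^r$. The ratio $G/h$ tends to $K$ at $0$ and is bounded on each interval $[\delta,1)$, so $G\le Mh$ on $(0,1)$ for some $M$. The inequality $1+|a+b|\le(1+|a|)(1+|b|)$ shows that $(1+|\ln(z/N)|)/(1+\ln N)$ and its reciprocal are both at most $1+|\ln z|$. Hence
\[
\frac{G(z/N)}{h(1/N)}\le Mz^\beta(1+|\ln z|)^{|r|}\quad\text{for }0<z<N,
\]
while the left side tends to $Kz^\beta$ for each fixed $z$. By dominated convergence,
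\[
\frac{\E G(U_j)}{h(1/N)}\to\frac K{\Gamma(j)}\int_0^\infty z^{\beta+j-1}e^{-z}\,\dd z=K\,\frac{\Gamma(j+\beta)}{\Gamma(j)}.
\]
Finally, $h(1/N)\sim N^{-\beta}(\ln N)^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
The right sides in Eq.~\eqref{short} are continuous, so the same relations hold for the left limits of $F$ and $F_+$. With $t=t_u$, Eq.~\eqref{quantile} gives $u\sim At^pe^{-C_0/t}$ as $u\to0^+$. Taking logarithms gives $t\sim C_0/|\ln u|$, and therefore
\[
G(u)\sim Bt^q\big(e^{-C_0/t}\big)^\beta\sim Bt^q\Big(\frac u{At^p}\Big)^\beta\sim Ku^\beta|\ln u|^{p\beta-q}.
\]
By Proposition~\ref{p:compare} and Lemma~\ref{l:limit},
\[
\frac{P_1+\dots+P_j}{(\ln N)^{p\beta-q}N^{1-\beta}}\to K\,\frac{\Gamma(j+\beta)}{\Gamma(j)}.
\]
This is the claim for $j=1$. For $j\ge2$, subtract the same limit for $j-1$ and use
\[
\frac{\Gamma(j+\beta)}{\Gamma(j)}-\frac{\Gamma(j-1+\beta)}{\Gamma(j-1)}=\frac{\beta\,\Gamma(\beta+j-1)}{(j-1)!}.\qedhere
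\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:log}]
Eq.~\eqref{quantile} now gives $t_u\ln u\to-C_0$ and $\limsup t_u\ln G(u)\le-C_+$. Hence $G(u)=o(u^b)$ for each $b\in(0,\beta)$. Proposition~\ref{p:compare} and Lemma~\ref{l:limit}, with $K=r=0$, give $P_j\le N\,\E G(U_j)=o(N^{1-b})$.

Under the additional hypothesis, $G(u)=u^{\beta+o(1)}$. Fix $\varepsilon>0$, and keep in Eq.~\eqref{Pj} only the times at which $N^{-1-\varepsilon}\le F(t)<N^{-1}$. At these times $(1-F)^{N-j}\ge e^{-1}$, so
\[
P_j\ge e^{-1}N\binom{N-1}{j-1}N^{-(1+\varepsilon)(j-1)}\big[G(N^{-1})-G(N^{-1-\varepsilon})\big]=N^{1-\beta-(j-1)\varepsilon+o(1)}.
\]
Letting $\varepsilon\to0$ gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:slow}]
Put $\tilde F(t)=1-F(1/t)$ and $\tilde F_+(t)=F_+(\infty)-F_+(1/t)$, and define $\tilde P_j$ and $\tilde G$ from this pair. The substitution $t\mapsto1/t$ in Eq.~\eqref{Pj} gives $P_{N+1-j}=\tilde P_j$. Eq.~\eqref{quantile} gives $\tilde G(u)/u\to a$. By Proposition~\ref{p:compare} and Lemma~\ref{l:limit}, with $\beta=1$ and $r=0$, we have $\tilde P_1+\dots+\tilde P_j\to aj$ for every $j$. Hence $\tilde P_j\to a$.
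\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:domain}]
Let $|\mu|\le M$ on $\Omega$, and continue $X$ after $\tau$ with zero drift. Then $|X(s)-X(0)-\sqrt{2D}\,W(s)|\le Ms$ for all $s$. By L\'evy's maximal inequality and the Gaussian tail,
\[
\P(\tau\le t)\le\P\Big(\sup_{s\le t}\sqrt{2D}\,|W(s)|\ge L-Mt\Big)\le2\,\P\big(\sqrt{2D}\,|W(t)|\ge L-Mt\big)=e^{-(L^2+o(1))/(4Dt)}.
\]
For the lower bound, fix $\varepsilon>0$. Choose $x$ in the support of the initial law and $y$ in the interior of $\Omega^c$ with $|y-x|<L+\varepsilon$. Choose $\delta\in(0,\varepsilon)$ so that the ball of radius $3\delta$ about $y$ lies in $\Omega^c$. When $Mt<\delta$, the independent events $\{|X(0)-x|<\delta\}$ and $\{|\sqrt{2D}\,W(t)-(y-x)|<\delta\}$ together force $\tau\le t$. The first has a fixed positive probability. The second has probability at least $ct^{-d/2}e^{-(L+2\varepsilon)^2/(4Dt)}$, with $c>0$ independent of $t$. Thus $\liminf t\ln\P(\tau\le t)\ge-(L+2\varepsilon)^2/(4D)$, and we let $\varepsilon\to0$.
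\end{proof}

\end{document}
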